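# Linear equations versus linear inequalities: Approximation thresholds for the distance to ill-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the distance to ill-posedness of a finite consistent linear system can be approximated in randomized polynomial time. The system has $m$ uncertain constraints, its variable lies in an exactly known polyhedral cone, and the perturbations of the rows are aggregated by the dual of a symmetric norm. Let $\varphi(k)$ be the norm of a 0/1 vector with $k$ ones. For every efficiently computable Q-norm, a class that contains $\ell_p$ for $p\ge2$, the best approximation factor is $\varphi(m/\varphi(m))$ when the uncertain constraints are inequalities, and $\varphi(m/\varphi(\varphi(m)^2))$ when equations are allowed. These values are exact up to factors $m^\varepsilon$ and powers of the logarithm of the input size. The lower bounds assume the randomized Exponential Time Hypothesis. For $\ell_p$ with $p\ge2$, the two exponents of $m$ are $1/p-1/p^2$ and $1/p-2/p^3$. For $1\le p<2$ the first exponent remains exact, while we only locate the second between $1/(p+2)$ and $1/(2p)$. Under the hypothesis, equations are therefore harder than inequalities by a power of $m$ for every finite $p\neq2$.

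**Key words.** Linear systems, distance to ill-posedness, metric regularity, norm maximization, hardness of approximation.

**AMS Subject Classification.** 90C31, 90C05, 90C60, 52B55, 68Q17, 49J53.

## 1 Introduction

This paper deals with finite linear systems, in $\mathbb R^n$, of the form

$$\sigma:=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S;\ \ Dx\ge0\},\tag{1}$$

where $T\cap S=\varnothing$ and the prime denotes transposition. The $m:=|T|+|S|$ coefficient vectors $c_i:=\binom{a_i}{b_i}$ are uncertain. The matrix $D$ is exact, and may be absent. Given a consistent $\sigma$, we ask how accurately one can compute the size of the smallest perturbation that destroys consistency.

This distance to ill-posedness was introduced by Renegar [22], expressed through mathematical programs in [14], and related to metric regularity in [11]. Cánovas, Gómez-Senent and Parra [7] obtained a formula for it under the uniform distance between coefficient vectors, allowing $T$ to be infinite. They stressed the difference between the two kinds of constraints. For inequalities, the formula is the distance from the origin to a convex set. With equations, that set becomes a union of $2^{|S|}$ convex sets. Our purpose is to measure the computational cost of this loss of convexity.

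The reciprocal of the distance is the largest norm of a point of a polyhedron, so the question also belongs to computational convexity. Hardness of exact computation in Euclidean norms is discussed in [15]. Brieden [5] ruled out constant factors for $\ell_p$ norm maximization over polytopes, unless P = NP; see [4] for recent work on sections of the cross-polytope. For convex bodies in $\mathbb R^m$ given by an oracle, the best deterministic factor is $m^{1/\max\{p,2\}}$ up to logarithms [6]. Randomized algorithms are treated in [6] and [19]. We know of no published algorithm that improves this exponent for general explicit polytopes, and of no published matching lower bound for them.

We now describe the model. A norm $\|\cdot\|$ on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it so that the coordinate vectors have norm one. Denoting its dual by $\|\cdot\|_*$, we put

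$$d(\sigma,\tilde\sigma):=\big\|(\|c_i-\tilde c_i\|_\infty)_{i\in T\cup S}\big\|_*,\qquad \rho(\sigma):=\inf\{d(\sigma,\tilde\sigma)\mid\tilde\sigma\text{ is inconsistent}\}.$$

The uniform distance of [7] corresponds to $\|\cdot\|=\|\cdot\|_1$. A symmetric norm is a *Q-norm* [3] if $\|y\|^2$ is a symmetric norm of $(y_1^2,\dots,y_m^2)$. Examples are $\ell_p$ for $p\ge2$ and the Euclidean norm of the $k$ entries of largest modulus.

For real $k\in[1,m]$, let $\varphi(k)$ be the norm of a 0/1 vector with $\lceil k\rceil$ ones, and define

$$\Phi:=\varphi(m),\qquad \kappa_\ge:=\varphi\Big(\frac m\Phi\Big),\qquad \kappa_=:=\varphi\Big(\frac m{\varphi(\Phi^2)}\Big).\tag{2}$$

Our main result, Theorem 3, identifies $\kappa_\ge$ and $\kappa_=$ as the approximation thresholds without and with equations. It holds for every efficiently computable Q-norm, under the randomized Exponential Time Hypothesis. The factor $\kappa_=$ is obtained from a single list of points that serves all Q-norms at once.

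Two limitations should be kept in mind. First, the factors are functions of $m$, and the hard instances have size quasi-polynomial in $m$. Second, for $\ell_p$ with $p<2$ we do not determine the threshold in presence of equations. In particular, in the model of [7] we obtain hardness within $|S|^{1/3-\varepsilon}$, but no matching algorithm.

Several ingredients come from earlier work. The algorithm uses the nonnegative factorization of slacks of Yannakakis [26] and an estimate of the type of Chang's lemma [8]. Fawzi [12] factorized the slacks of random valid inequalities to bound extension complexity, and this is the closest antecedent of §3.2 known to us. The upper bound for inequalities is elementary, and its exponent also occurs in [1]. The lower bounds combine local distributions [25], rank-metric codes [16], concatenation with list recovery [17], and the link between restricted isometries and list decoding [9].

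The paper is organized as follows. Section 2 relates systems to polytopes and states the results that we quote. Section 3 presents the main theorem and proves its upper bounds. Section 4 proves the lower bounds. Section 5 returns to the model of [7] and to the modulus of metric regularity.

## 2 Preliminaries

All input data are rational, and $L$ denotes the binary size of the input. A *polytope* is a bounded subset of $\mathbb R^m$ given as a linear image of an explicitly described polyhedron, so auxiliary variables are allowed. Its *radius* is $R(P):=\max_{y\in P}\|y\|$. In statements about algorithms, a norm means a family with one member for each $m$, which can be evaluated to any relative precision in polynomial time. Exponents $p$ are fixed and rational. We write $[k]:=\{1,\dots,k\}$.

**Lemma 1** *Let $\|\cdot\|$ be a symmetric norm and $k\in[1,m]$.*

(i) *One has $\|y\|_\infty\le\|y\|\le\|y\|_1$. If $\|y\|_\infty\le1$ and $\|y\|_1\le k$, then $\|y\|\le\varphi(k)$.*

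(ii) *If $g\in\{0,\pm1\}^m$ has $j\ge1$ nonzero entries, then $\|g\|_*=j/\varphi(j)\le(j+J)/\varphi(J)$ for every $J\in[m]$.*

(iii) *For a Q-norm, $\frac{\Phi^2}m\|y\|_2^2\le\|y\|^2\le\|y\|_2^2$. If moreover $\|y\|_\infty\le1$ and $\|y\|_2^2\le k$, then $\|y\|\le\varphi(k)$.*

**Proof.** Symmetric norms are monotone in the moduli of the coordinates. This and the triangle inequality give the first part of (i). For the second, $|y|$ is a convex combination of 0/1 vectors with at most $\lceil k\rceil$ ones.

The equality in (ii) follows by averaging over the permutations of the support of $g$. For the inequality, use the monotonicity of $\|\cdot\|_*$ if $j\le J$, and that of $\varphi$ otherwise.

Statement (iii) follows by applying (i), and (ii) with $j=m$, to the vector of squares. ■

For a Q-norm we thus have $1\le\varphi(\Phi^2)\le\Phi\le\sqrt m$, so (2) is well defined.

The next formula adapts those of [14] and [7, Theorem 9]. Let $P_\sigma$ be the set of those $y\in\mathbb R^{T\cup S}$ such that $y_t\ge0$ for $t\in T$ and

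$$\Big\|\sum_iy_ic_i+\binom{D'\lambda}{-\gamma}\Big\|_\infty\le1\quad\text{for some }\lambda\ge0,\ \gamma\ge0.\tag{3}$$

**Proposition 1** *If $\sigma$ is consistent, then $\rho(\sigma)=1/R(P_\sigma)$, understood as zero when $P_\sigma$ is unbounded.*

**Proof.** By homogeneity, $1/R(P_\sigma)$ is the infimum of the left-hand side of (3) over the admissible $(y,\lambda,\gamma)$ with $\|y\|=1$. The infimum is unchanged if we require $\gamma>0$.

By the Farkas Lemma, $\tilde\sigma$ is inconsistent if and only if the vector in (3), formed with the $\tilde c_i$, vanishes for one of these triples. In that case the same vector formed with the $c_i$ has norm at most $d(\sigma,\tilde\sigma)$.

Conversely, given such a triple, call the vector in (3) $v$ and choose $\omega$ with $\|\omega\|_*=\omega'y=1$. The coefficients $\tilde c_i:=c_i-\omega_iv$ define an inconsistent system at distance $\|v\|_\infty$. ■

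Unboundedness of $P_\sigma$ is detected by linear programming. The next lemma shows that, conversely, every radius problem is a problem on systems.

**Lemma 2** *From a nonempty polytope $P\subset\mathbb R^m$ one can construct in polynomial time a homogeneous system (1), with $T=\varnothing$ and $|S|=m$, such that*

$$R(P)\le1/\rho(\sigma)\le R(P)+1.$$

*If $P\subset\mathbb R^m_+$, one may instead take $S=\varnothing$ and $|T|=m$.*

**Proof.** Write $P=\{y\mid Ey+Fz=f\text{ for some }z\ge0\}$. For an integer $K>0$, consider the system in the variables $(x,x_0)$ whose uncertain constraints are $KE'x=0$ (or $KE'x\ge0$ in the second case) and whose exact constraints are

$$KF'x\ge0,\qquad x_0-Kf'x\ge0.$$

Condition (3) becomes

$$\|Ey+Fz-\tau f\|_\infty\le1/K,\qquad z\ge0,\qquad0\le\tau\le1.\tag{4}$$

Hence $P\subset P_\sigma$. Hoffman's error bound has a constant of polynomial binary size [24, Theorem 10.5]. We can therefore choose $K$ of polynomial size so that every solution of (4) lies within $\ell_1$ distance one of a solution with $Ey+Fz=\tau f$. For the latter solutions $y\in\tau P$. This holds also when $\tau=0$, because $P$ is nonempty and bounded. Now apply Proposition 1. ■

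Our lower bounds use the following assumption. See [18] for its equivalence with the version that counts variables.

**Randomized Exponential Time Hypothesis (rETH).** *For some $c>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $v$ clauses in time $O(2^{cv})$.*

**Theorem 1** (Dinur [10]) *There are $\eta>0$ and a polynomial-time reduction that maps a 3-CNF formula with $v$ clauses to a 3-CNF formula $\psi$ with $v(\log v)^{O(1)}$ variables and clauses, with the following property. If the first formula is satisfiable, so is $\psi$. Otherwise every assignment violates at least a fraction $\eta$ of the clauses of $\psi$.*

A *character* of a vector space over $\mathbb F_2$ is a homomorphism into $\{\pm1\}$.

**Theorem 2** ([23]; see [13, Theorem 12.31]) *There is a constant $C$ with the following property. Let $h_1,\dots,h_M$ be independent uniformly random characters of $\mathbb F_2^b$, where $M\ge Csb^4$. With probability tending to one as $b\to\infty$, every real function $v$ on $\mathbb F_2^b$ with at most $s$ nonzero values satisfies*

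$$\sum_{i\le M}\Big(\sum_\alpha v(\alpha)h_i(\alpha)\Big)^2\le2M\|v\|_2^2.$$

## 3 Approximation thresholds for equations and inequalities

An algorithm has *factor* $\gamma$ if, given a consistent $\sigma$, it runs in polynomial time and returns, with probability at least $2/3$, a number in $[\rho(\sigma),\gamma\rho(\sigma)]$. A function $\kappa$ of $m$ is called

- *attainable* if some algorithm has factor $O(\kappa\sqrt{\log L})$;
- *unimprovable* if, for all $\varepsilon,c>0$, no algorithm has factor $\kappa\,m^{-\varepsilon}(\log L)^c$.

The following theorem gathers our main results.

**Theorem 3** *The statements below on attainability are unconditional. Those on unimprovability assume rETH.*

(i) *For every Q-norm, $\kappa_=$ is attainable and unimprovable. It is unimprovable already for systems with $T=\varnothing$.*

(ii) *For every Q-norm, and for $\ell_p$ with $1<p<2$, $\kappa_\ge$ is attainable and unimprovable for systems with $S=\varnothing$. For $\ell_1$ and $S=\varnothing$, the distance is computable exactly in polynomial time.*

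(iii) *For $\ell_p$ with $1\le p<2$, the factor $m^{1/(2p)}$ is attainable. The factor $m^{1/(p+2)}$ is unimprovable, already for systems with $T=\varnothing$.*

*The same statements hold for the radius of polytopes in $\mathbb R^m$ in (i) and (iii), and of polytopes in $\mathbb R^m_+$ in (ii).*

**Proof.** The upper bounds follow from Proposition 1 together with Proposition 2 and Theorem 4. The lower bounds are Theorems 5, 6 and 7. ■

**Example 1** For $\ell_p$, the factor $\kappa_\ge$ has order $m^{1/p-1/p^2}$. When $p\ge2$, the factor $\kappa_=$ has order $m^{1/p-2/p^3}$. Some values of the exponents are listed below.

| $p$ | $1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Inequalities only | $0$ | $2/9$ | $1/4$ | $2/9$ | $3/16$ |
| Equations allowed | in $[1/3,1/2]$ | in $[2/7,1/3]$ | $1/4$ | $7/27$ | $7/32$ |
| Convex bodies given by an oracle [6] | $1/2$ | $1/2$ | $1/2$ | $1/3$ | $1/4$ |

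Since $1/(p+2)>1/p-1/p^2$ for $p<2$, the Euclidean norm is the only $\ell_p$ norm, with $p$ finite, for which the first two rows agree. The exponent for equations is not monotone: it increases between $p=2$ and $p=\sqrt6$.

### 3.1 Systems of inequalities

If $S=\varnothing$, then $P_\sigma\subset\mathbb R^m_+$, and $m+1$ linear programs suffice.

**Proposition 2** *Let $P\subset\mathbb R^m_+$ be a nonempty polytope and $\|\cdot\|$ a symmetric norm. Maximize over $P$ each coordinate and the sum of the coordinates, and let $\nu$ be the largest norm of the points obtained. Then $\nu\le R(P)\le\kappa_\ge\nu$.*

**Proof.** Every $y\in P$ satisfies $\|y\|_\infty\le\nu$ and, by Lemma 1(ii), $\|y\|_1\le\nu m/\Phi$. Apply Lemma 1(i). ■

### 3.2 Systems with equations

With equations, the signs of a longest vector are unknown. We first optimize in sparse random directions. Then, for each inequality in the description of the polytope, we average these directions with weights given by the dual multipliers of that inequality. The averages serve as a second set of directions.

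**Theorem 4** *Given a nonempty polytope $P\subset\mathbb R^m$, one can compute in randomized polynomial time a finite set $V\subset P$ such that, with probability at least $0.9$, the following bounds hold simultaneously. Here $\nu:=\max_{y\in V}\|y\|$ and $C$ is an absolute constant.*

(i) *$R(P)\le C\kappa_=\sqrt{\log L}\;\nu$ for every Q-norm.*

(ii) *$R(P)\le Cm^{1/(2p)}\sqrt{\log L}\;\nu$ for every $\ell_p$ norm with $1\le p\le2$.*

**Proof.** Write $P=\{Mz\mid Az\le\beta\}$, where $A$ has $N$ rows. Put $s_0(z):=1$ and $s_i(z):=(\beta-Az)_i$ for $i\in[N]$, and set

$$\Gamma:=16m^2(N+1),\qquad K:=(100m^2\Gamma)^2.$$

To *test* a direction $g$ means to add to $V$ a maximizer of $g'y$ over $P$. For a tested direction and any norm,

$$g'y\le\nu\|g\|_*\quad\text{for all }y\in P.\tag{5}$$

We test the coordinate vectors and their negatives, so $\|y\|_\infty\le\nu$ on $P$. We then carry out Steps 1 and 2 for every power of two $\theta\in[1/(2m),1]$.

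*Step 1: random directions.* Draw $K$ independent vectors $g^1,\dots,g^K$. Their coordinates are independent, equal to $0$ with probability $1-\theta$ and to each of $\pm1$ with probability $\theta/2$. Let $\mathbb E$ denote expectation, and let $\hat{\mathbb E}$ denote the average over the $2K$ vectors $\pm g^l$. We claim that, with probability at least $1-1/(25m)$,

$$\tfrac\theta2I\preceq\hat{\mathbb E}\,gg'\preceq2\theta I\tag{6}$$

and

$$\hat{\mathbb E}\,(v'g-\ln\Gamma)_+\le\mathbb E\,(v'g-\ln\Gamma)_++1/\Gamma\quad\text{for all }v\in[-1,1]^m.\tag{7}$$

The expected squared Frobenius norm of $\hat{\mathbb E}gg'-\theta I$ is at most $m^2/K$. Hence (6) fails with probability at most $16m^4/K\le1/(50m)$.

For (7), consider the supremum over $v$ of the sample mean minus the expectation. It is nonnegative, as $v=0$ shows. By symmetrization and contraction [20, Chapter 4], its expectation is at most

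$$2\,\mathbb E\Big\|\frac1K\sum_l\epsilon_lg^l\Big\|_1\le\frac{2m}{\sqrt K},$$

where the $\epsilon_l$ are independent random signs. Including the vectors $-g^l$ does not increase this supremum. By Markov's inequality, (7) fails with probability at most $1/(50m)$.

There are at most $2m$ values of $\theta$, so (6) and (7) hold for all of them with probability at least $0.9$. We assume this from now on.

*Step 2: averaged directions.* Test every vector $g=\pm g^l$, and put $H(g):=\max_{y\in P}|g'y|$. An optimal solution of the dual linear program provides $\zeta(g)\in\mathbb R_+^{N+1}$ such that

$$H(g)-g'Mz=\sum_{i=0}^N\zeta_i(g)s_i(z)\quad\text{for all }z.\tag{8}$$

Let $\bar\zeta_i:=\hat{\mathbb E}\zeta_i$. Averaging (8) gives

$$\sum_i\bar\zeta_is_i(z)=\hat{\mathbb E}H.\tag{9}$$

Let $G$ be the set of sampled vectors with $\zeta_i(g)\le\Gamma\bar\zeta_i$ for all $i$. By Markov's inequality, the fraction of the sample outside $G$ is at most $(N+1)/\Gamma=1/(16m^2)$. For each $i$ with $\bar\zeta_i>0$, test the direction

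$$u_i:=-\hat{\mathbb E}[f_i(g)\,g],\qquad\text{where }f_i:=\mathbf 1_G\,\zeta_i/\bar\zeta_i.$$

This completes the algorithm. It solves polynomially many linear programs of polynomial size, and it does not use the norm.

*Step 3: the averaged directions are short.* Fix a symmetric norm and a value of $\theta$ such that

$$\theta\|v\|_2^2\le\|v\|^2\quad\text{for all }v.\tag{10}$$

Let $\|v\|\le1$. Then $\|v\|_\infty\le1$, and

$$\mathbb E\,e^{v'g}=\prod_j\big(1+\theta(\cosh v_j-1)\big)\le e^{\theta\|v\|_2^2}\le e.$$

Since $x_+\le e^{x-1}$, we get $\mathbb E(v'g-\ln\Gamma)_+\le1/\Gamma$. Now $0\le f_i\le\Gamma$ and $\hat{\mathbb E}f_i\le1$, so (7) yields

$$-u_i'v\le\ln\Gamma+\Gamma\,\hat{\mathbb E}(v'g-\ln\Gamma)_+\le\ln\Gamma+2=:\lambda.$$

Thus $\|u_i\|_*\le\lambda$, and $\lambda=O(\log L)$.

*Step 4: a bound on the Euclidean radius.* Choose $z$ with $Az\le\beta$ so that $y=Mz$ has maximal Euclidean norm, and call this norm $R_2$. As $H$ is even, (6) gives

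$$\hat{\mathbb E}\big[-(g'y)(H(g)-g'y)\big]=\hat{\mathbb E}(g'y)^2\ge\theta R_2^2/2.$$

The expression in brackets has modulus at most $2mR_2^2$. The vectors outside $G$ therefore contribute at most $R_2^2/(8m)\le\theta R_2^2/4$. Using (8) on $G$, and then (5) and (9), we obtain

$$\frac\theta4R_2^2\le\sum_{i:\,\bar\zeta_i>0}\bar\zeta_is_i(z)\,u_i'y\le\lambda\nu\,\hat{\mathbb E}H\le\lambda\nu^2\,\hat{\mathbb E}\|g\|_*.\tag{11}$$

*Step 5: conclusion.* For a Q-norm choose $\theta\in(\Phi^2/(2m),\Phi^2/m]$. Condition (10) holds by Lemma 1(iii). By (6), the average number of nonzero entries of $g$ is at most $2\theta m$. Lemma 1(ii), with $J=\lceil\Phi^2\rceil$, gives

$$\hat{\mathbb E}\|g\|_*\le\frac{4\Phi^2}{\varphi(\Phi^2)}\le\frac{8\theta m}{\varphi(\Phi^2)}.$$

By (11), every $y\in P$ satisfies $\|y\|_2^2\le32\lambda\nu^2m/\varphi(\Phi^2)$. It also satisfies $\|y\|_\infty\le\nu$. Lemma 1(iii) then gives $\|y\|\le\sqrt{32\lambda}\,\kappa_=\nu$, which is (i).

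For $\ell_p$ with $p\le2$, condition (10) holds with $\theta=1$, and then $\|g\|_*=m^{1-1/p}$. Hence (11) gives

$$R(P)\le m^{1/p-1/2}R_2\le2\sqrt\lambda\,m^{1/(2p)}\nu.\qquad■$$

## 4 Lower bounds

Throughout this section, $\psi$ is a formula produced by Theorem 1, and $r$ is the least integer such that $\psi$ has at most $r^7$ variables and at most $r^7$ clauses. We may assume that $r$ is large. We put

$$m:=2^{r^2},\qquad\Lambda:=2^r=m^{o(1)}.$$

**Lemma 3** *Assume rETH, and let $\kappa$ be a function of $m$. Suppose that, for each $\delta>0$ and all large $r$, a randomized procedure constructs from $\psi$, in time $2^{O(r^6)}$, a polytope $P\subset\mathbb R^m$ and a number $Z\ge1$ such that, with probability at least $0.99$:*

(a) *if $\psi$ is satisfiable, then $P$ contains a point of norm at least $\kappa m^{-\delta}Z$;*

(b) *otherwise, all points of $P$ have norm at most $Z$.*

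*Then $\kappa$ is unimprovable for the radius and for systems with $T=\varnothing$. If always $P\subset\mathbb R^m_+$, it is unimprovable for the radius of such polytopes and for systems with $S=\varnothing$.*

**Proof.** Suppose that an algorithm has factor $\kappa m^{-\varepsilon}(\log L)^c$, and take $\delta=\varepsilon/2$. If $P$ is empty, reject $\psi$. Otherwise apply the algorithm to $P$, or to the system given by Lemma 2.

Since $\log L=O(r^6)$, the factor is smaller than $\kappa m^{-\delta}/3$ for large $r$. Comparing the estimate of $R(P)$, or of $1/\rho$, with $3Z$ therefore decides $\psi$ with bounded error. The total time is $2^{O(r^6)}$. For an original formula with $v$ clauses we have $r^6=v^{6/7}(\log v)^{O(1)}=o(v)$, contradicting rETH. ■

### 4.1 A linear relaxation of satisfiability

Let $\mathbb F$ be the field with $m$ elements, identified as a vector space with $\mathbb F_2^{r^2}$. After padding, an assignment to $\psi$ is a matrix $w$ over $\mathbb F$ with $r^4$ columns and rows $w_0,\dots,w_{r-1}$. Put $\Sigma:=\mathbb F^{r^4}$, so that $|\Sigma|=2^{r^6}$, and define

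$$w[u]:=\sum_{j<r}u^{2^j}w_j\in\Sigma,\qquad u\in\mathbb F.$$

This is an interleaved Gabidulin code [16]. The same notation applies to matrices having only some of the columns.

The map $u\mapsto w[u]$ is additive. If $u_1,\dots,u_r$ are linearly independent over $\mathbb F_2$, then the matrix $(u_i^{2^j})$ is invertible [21, Lemma 3.51]. Hence $w\mapsto(w[u_1],\dots,w[u_r])$ is a bijection, and it acts column by column.

For each sequence $I$ of $\lceil4r^3/\eta\rceil$ clauses, let $C(I)$ be the set of columns that contain their variables. Consider the linear system whose unknowns are

- a probability vector $\pi_u$ on $\Sigma$, for each $u\in\mathbb F$;
- a probability vector $\omega_I$ on the matrices $v\in\mathbb F^{r\times C(I)}$ that satisfy the clauses of $I$, for each $I$.

Its constraints say that, for all $u$ and $I$, the law of $\alpha|_{C(I)}$ for $\alpha\sim\pi_u$ equals the law of $v[u]$ for $v\sim\omega_I$. Let $\Pi$ be the set of feasible families $\pi=(\pi_u)$.

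There are $2^{O(r^3\log r)}$ sequences $I$. Each involves $O(r^3)$ columns of $r^3$ bits. The system thus has size $2^{O(r^6)}$.

Given $\pi\in\Pi$, call a pair $(u,\alpha)$ *heavy* if $\pi_u(\alpha)>m^{-2}$, and *light* otherwise.

**Lemma 4** *If $w$ satisfies $\psi$, then the point masses at $w[u]$, $u\in\mathbb F$, form an element of $\Pi$. If $\psi$ is unsatisfiable, then every $\pi\in\Pi$ satisfies*

$$\sum_{(u,\alpha)\ \mathrm{heavy}}\pi_u(\alpha)\le\Lambda.$$

**Proof.** For the first claim, let $\omega_I$ be the point mass at $w|_{C(I)}$.

For the second, let $\mathcal W$ be the set of matrices $w$ such that $(u,w[u])$ is heavy for $r$ linearly independent values of $u$. There are at most $m^3$ heavy pairs, so $|\mathcal W|\le m^{3r}=2^{3r^3}$. A fixed assignment satisfies all the clauses of a random sequence $I$ with probability at most $e^{-4r^3}$. We may therefore fix $I$ so that each member of $\mathcal W$ violates a clause of $I$.

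For $v$ in the support of $\omega_I$, let $U(v)$ be the set of those $u$ for which $v[u]=\alpha|_{C(I)}$ for some heavy pair $(u,\alpha)$. Suppose that $|U(v)|\ge2^r$. Then $U(v)$ contains linearly independent $u_1,\dots,u_r$. Let $(u_j,\alpha_j)$ be corresponding heavy pairs. The unique $w$ with $w[u_j]=\alpha_j$ for all $j$ belongs to $\mathcal W$, and $w|_{C(I)}=v$. Thus $w$ satisfies the clauses of $I$, a contradiction.

So $|U(v)|<\Lambda$ on the support of $\omega_I$. By the constraints, the total mass of the heavy pairs is at most

$$\sum_u\Pr_{v\sim\omega_I}[u\in U(v)]=\mathbb E_{v\sim\omega_I}|U(v)|\le\Lambda.\qquad■$$

We now pass from the large alphabet $\Sigma$ to a small number of real coordinates.

**Lemma 5** *One can construct in randomized time $2^{O(r^6)}$ a polytope $\Xi$ of matrices $\xi=(\xi_{u,i})_{u\in\mathbb F,\,i\in[m]}$ such that, with probability at least $0.99$, the following statements hold.*

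(i) *If $\psi$ is satisfiable, then $\Xi$ contains a matrix all of whose columns are characters of $\mathbb F$.*

(ii) *Otherwise, every $\xi\in\Xi$ is a sum $\xi^{\rm h}+\xi^{\rm l}$ whose rows satisfy*

$$\sum_u\|\xi_u^{\rm h}\|_\infty\le\Lambda,\qquad\max_u\|\xi_u^{\rm l}\|_2\le\Lambda.$$

**Proof.** Choose independent random characters $h_1,\dots,h_m$ of $\Sigma$. Let $\Xi$ be the image of $\Pi$ under the map

$$\xi_{u,i}:=\sum_\alpha\pi_u(\alpha)h_i(\alpha).$$

A satisfying assignment gives $\xi_{u,i}=h_i(w[u])$, which proves (i).

For (ii), split the sum into its heavy and light terms. The bound on $\xi^{\rm h}$ follows from Lemma 4. The light part of $\pi_u$ has entries in $[0,1/m]$ and total mass at most one. It is therefore a convex combination of vectors $\mathbf 1_A/m$ with $A\subset\Sigma$ and $|A|\le m$, each of squared Euclidean norm at most $1/m$.

Regard $h_1,\dots,h_m$ as the first of $M=O(mr^{24})$ random characters, and apply Theorem 2 with $s=m$ and $b=r^6$. By convexity,

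$$\|\xi_u^{\rm l}\|_2^2\le2M/m=O(r^{24})\le\Lambda^2.\qquad■$$

Below, the superscripts h and l are also used for the linear images of these two parts.

### 4.2 Q-norms

A Fourier transform turns the characters of Lemma 5 into a sparse 0/1 vector, which suffices for inequalities. For equations we use a second transform, which gives a signed vector with the same support, and we bound its moduli by the first vector.

**Theorem 5** *Assume rETH. For every Q-norm, $\kappa_\ge$ is unimprovable for systems with $S=\varnothing$, and $\kappa_=$ is unimprovable for systems with $T=\varnothing$.*

**Proof.** Let $k,l\ge0$ be integers with $2^{k+l}\le\Phi$. Since $2^{k+2l}\le\Phi^2\le m$, we may identify $\mathbb F_2^k\times\mathbb F_2^l\times\mathbb F_2^l$ with a subspace of $\mathbb F$. Index the coordinates of $\mathbb R^m$ by the pairs $(i,c)\in[m2^{-k}]\times\mathbb F_2^k$. For $\xi\in\Xi$ define

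$$\mu_{i,c}:=2^{-k}\sum_{\chi}(-1)^{\chi\cdot c}\,\xi_{(\chi,0,0),i},\qquad y_{i,c}:=2^{-k-l}\sum_{\chi,\beta,\gamma}(-1)^{\chi\cdot c+\beta\cdot\gamma}\,\xi_{(\chi,\beta,\gamma),i}.$$

If $\psi$ is satisfiable, take $\xi$ as in Lemma 5(i). On our subspace, its $i$-th column has the form $(-1)^{\chi\cdot c_i+\beta\cdot d_i+\gamma\cdot e_i}$. Summing first over $\beta$ shows that

$$\sum_{\beta,\gamma}(-1)^{\beta\cdot\gamma+\beta\cdot d_i+\gamma\cdot e_i}=\pm2^l.$$

Hence $|y_{i,c}|=\mu_{i,c}$, and this number is $1$ if $c=c_i$ and $0$ otherwise. In particular,

$$\|y\|=\|\mu\|=\varphi(m2^{-k}).\tag{12}$$

If $\psi$ is unsatisfiable, Lemma 5(ii) and Parseval's identity in the variable $\chi$ give

$$\|\mu^{\rm h}\|_\infty\le2^{-k}\Lambda,\quad\|\mu^{\rm l}\|_2\le\Lambda,\quad\|y^{\rm h}\|_\infty\le2^{-k-l}\Lambda,\quad\|y^{\rm l}\|_2\le2^l\Lambda.\tag{13}$$

For the last bound, note that $y^{\rm l}$ is $2^{-l}$ times a sum of $4^l$ vectors, one for each $(\beta,\gamma)$, of Euclidean norm at most $\Lambda$.

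*Case 1: inequalities.* Take $l=0$ and $\Phi/4\le2^k\le\Phi$. Let $P$ be the set of nonnegative vectors $\mu$ arising from $\Xi$. In the satisfiable case, (12) gives $R(P)\ge\kappa_\ge$. Otherwise, (13) and Lemma 1(iii) give

$$\|\mu\|\le2^{-k}\Lambda\Phi+\Lambda\le5\Lambda.$$

*Case 2: equations.* Choose $k$ and $l$ with

$$\tfrac14\varphi(\Phi^2)\le2^k\le\varphi(\Phi^2),\qquad\frac{\Phi}{4\varphi(\Phi^2)}\le2^l\le\frac{\Phi}{\varphi(\Phi^2)}.$$

Let $P$ be the set of vectors $y$ arising from those $\xi\in\Xi$ for which $-\mu\le y\le\mu$. In the satisfiable case, (12) gives $R(P)\ge\kappa_=$.

Otherwise, the added constraints and (13) imply that, coordinatewise,

$$|y^{\rm l}|\le|y^{\rm h}|+|\mu^{\rm h}|+|\mu^{\rm l}|\le2^{1-k}\Lambda+|\mu^{\rm l}|.$$

Thus $|y^{\rm l}|\le\tilde y+|\mu^{\rm l}|$, where $\tilde y:=\min\{|y^{\rm l}|,2^{1-k}\Lambda\}$. The vector $\tilde y/(2^{1-k}\Lambda)$ has entries in $[0,1]$ and squared Euclidean norm at most $4^{k+l}\le\Phi^2$. Lemma 1(iii) gives

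$$\|\tilde y\|\le2^{1-k}\Lambda\,\varphi(\Phi^2)\le8\Lambda.$$

Moreover, $\|y^{\rm h}\|\le2^{-k-l}\Lambda\Phi\le16\Lambda$ and $\|\mu^{\rm l}\|\le\Lambda$. Therefore $\|y\|\le25\Lambda$.

In both cases Lemma 3 applies with $Z=25\Lambda=m^{o(1)}$. ■

### 4.3 The case $p<2$

**Theorem 6** *Assume rETH. For $\ell_p$ with $1\le p<2$, the factor $m^{1/(p+2)}$ is unimprovable for systems with $T=\varnothing$.*

**Proof.** Let $q$ be the largest power of two not exceeding $m^{p/(p+2)}$, and put $k:=m/q$. Let $P\subset\mathbb R^m$ be the projection of $\Xi$ onto $q$ fixed rows and $k$ fixed columns.

If $\psi$ is satisfiable, then $P$ contains a vector of signs, whose norm is $m^{1/p}$. Otherwise, Lemma 5(ii) and Hölder's inequality show that every $y\in P$ satisfies

$$\|y\|_p\le\Lambda k^{1/p}+\Lambda q^{1/p}k^{1/p-1/2}=\Lambda m^{1/p}\big(q^{-1/p}+k^{-1/2}\big)\le3\Lambda\,m^{1/p-1/(p+2)}.$$

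Apply Lemma 3. ■

For inequalities, the proof of Theorem 5 breaks down when $p<2$, because the Euclidean norm no longer dominates $\|\cdot\|_p$. We use instead a recursion in which the dimension grows slowly.

**Theorem 7** *Assume rETH. For $\ell_p$ with $1<p<2$, the factor $m^{1/p-1/p^2}$ is unimprovable for systems with $S=\varnothing$.*

**Proof.** If $\Pi$ is empty, we output the empty polytope. Otherwise fix a large integer $J$, and put

$$B:=2^{\lfloor r^2/(pJ)\rfloor},\qquad q:=\lfloor B^{p-1}\rfloor,\qquad m_j:=(qB)^j.$$

Then $m_J\le m$. Fix $U\subset\mathbb F$ with $|U|=q$.

*Random maps.* Choose independent uniformly random maps $f_i:\Sigma\to[B]$, for $i\in[m/B]$. For $A\subset[m/B]\times[B]$, let $N_A(\alpha)$ be the number of indices $i$ with $(i,f_i(\alpha))\in A$. Call $\alpha$ *exceptional for $A$* if

$$N_A(\alpha)>2|A|/B+r^6+1.$$

Since $\mathbb Ee^{N_A(\alpha)}\le e^{2|A|/B}$, this event has probability at most $e^{-(r^6+1)}$. These events are independent for different $\alpha$. The probability that some $A$ has $m$ exceptional symbols is thus at most

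$$2^m\,2^{r^6m}\,e^{-(r^6+1)m}<0.01.$$

In the analysis we assume that this does not happen.

*The recursion.* Let $P_0:=[0,1]$. Given $P_{j-1}\subset[0,1]^{m_{j-1}}$, let $P_j$ consist of the vectors

$$y_{u,i,c}:=\sum_{\alpha:\,f_i(\alpha)=c}z_{u,\alpha}(i),\qquad(u,i,c)\in U\times[m_{j-1}]\times[B],$$

where $\pi\in\Pi$ and $z_{u,\alpha}\in\pi_u(\alpha)P_{j-1}$. Then $P_j\subset[0,1]^{m_j}$. The conditions on $z_{u,\alpha}$ become linear after homogenizing the description of $P_{j-1}$. For fixed $J$, the polytope $P_J$ therefore has a description of size $2^{O(r^6)}$.

If $\psi$ is satisfiable, the point masses of Lemma 4 show by induction that $P_j$ contains a 0/1 vector with $q^j$ ones. Hence $R(P_J)\ge q^{J/p}$.

*The unsatisfiable case.* Put $R:=R(P_{j-1})$, and split $y\in P_j$ as $y^{\rm h}+y^{\rm l}$ according to whether $(u,\alpha)$ is heavy or light. Lemma 4 gives $\|y^{\rm h}\|_p\le\Lambda R$.

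Fix $u\in U$ and $A\subset[m_{j-1}]\times[B]$, and consider the sum of the entries of $y_u^{\rm l}$ over $A$. The light exceptional symbols contribute at most $m\cdot m^{-2}\cdot m=1$. Any other symbol contributes at most $\lfloor2|A|/B\rfloor+r^6+1$ entries of $z_{u,\alpha}$. We bound the first $\lfloor2|A|/B\rfloor$ of them together by Hölder's inequality, and each remaining one by $\pi_u(\alpha)$. This gives

$$\sum_{(i,c)\in A}y^{\rm l}_{u,i,c}\le R\,(2|A|/B)^{1-1/p}+r^6+2.$$

The $s$-th largest entry of $y_u^{\rm l}$ is consequently at most $s^{-1/p}(2RB^{1/p-1}+r^6+2)$. Sum the $p$-th powers over $s$ and $u$, and use $q^{1/p}B^{1/p-1}\le1$. For large $r$ we obtain

$$R(P_j)\le\Lambda R+(1+r^2)\big(2R+(r^6+2)q^{1/p}\big)\le2\Lambda\max\{R,q^{1/p}\}.$$

Therefore $R(P_J)\le(2\Lambda)^Jq^{1/p}$.

The ratio between the bounds in the two cases is

$$q^{(J-1)/p}(2\Lambda)^{-J}=m^{(1-1/J)(p-1)/p^2-o(1)}.$$

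Pad $P_J$ with zero coordinates up to dimension $m$. Since $J$ is arbitrary, Lemma 3 applies. ■

**Remark 1** The supremum norm on each row can be replaced by the $\ell_1$ norm or the Euclidean norm. Proposition 1 is unchanged. Lemma 2 remains true, because the new $P_\sigma$ contains $P$ and is contained in the old one. For the upper bounds in the Euclidean case, use the polyhedral approximation of the ball in [2]. This costs a constant factor, also in the case of Theorem 3(ii) that was exact.

## 5 Metric regularity

We finish with the model of [7], restricted to finite $T$. There is no matrix $D$, all constraints are uncertain, $|S|\le n$, and $d$ is the uniform distance. For a homogeneous system $\sigma$, consider the set-valued mapping

$$\mathcal F(x):=(a_i'x)_{i\in T\cup S}-\big(\mathbb R_+^T\times\{0_S\}\big),$$

with the $\ell_1$ norm on $\mathbb R^n$ and the supremum norm on the range. By [7, Theorem 10 and Proposition 3], its radius and its modulus of metric regularity satisfy

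$$\rho(\sigma)=\operatorname{rad}\mathcal F(0\mid0)=1/\operatorname{reg}\mathcal F(0\mid0).\tag{14}$$

When $S=\varnothing$, one linear program computes these numbers. With equations, the sign choices in the formula of [7] cause a loss of a power of $|S|$ in every polynomial-time method.

**Corollary 1** *Assume rETH, and let $\varepsilon,c>0$. No randomized polynomial-time algorithm approximates the quantities in (14) within a factor $|S|^{1/3-\varepsilon}(\log L)^c$ for all finite homogeneous systems of this model.*

**Proof.** Take the polytope $P$ of Theorem 6 with $p=1$, assumed nonempty. It has a description $Ey+Fz=f$, $z\ge0$, where $z$ consists of the probability vectors $\pi_u$ and $\omega_I$. If $Ey+Fz=\tau f$ and $z\ge0$, then all entries of $z$ are at most $\tau$. By the choice of $K$ in Lemma 2, every solution of (4) thus satisfies

$$\|z\|_1+\tau\le K':=\dim z+2.$$

In the system of Lemma 2, multiply the exact constraints by $K'$ and regard them as uncertain inequalities. The resulting system $\sigma$ has $m$ equations. It has more than $m$ variables, since each coordinate of $y$ has its own defining equation in the description of $P$.

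The set $P_\sigma$ now consists of the vectors $(y,z/K',\tau/K')$ with $(y,z,\tau)$ satisfying (4). Hence

$$R(P)\le1/\rho(\sigma)\le R(P)+2,$$

and the proof of Lemma 3 applies without change. ■

The exact exponent for equations when $1\le p<2$ remains undetermined. At $p=1$, Theorem 4 does not improve the exponent $1/2$ of [6] and [19].
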